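# Minimax Estimation of Sensitivity Measures Before and At the Lyapunov Time

Claude

*Autonomous unpublished manuscript*

## Summary

Fan, Yao and Tong (1996) estimated the $m$-step conditional density of a noisy dynamical system, and two measures of its sensitivity to the initial value, with the horizon $m$ and the noise level $\sigma$ held fixed. We determine how well this can be done when both vary. For $n$ observations on an $s$ times differentiable expanding circle map, with small Gaussian noise of known variance, we prove lower bounds which a plug-in estimator attains up to powers of $\log n$.

Until shortly before the earliest Lyapunov time in the class, the optimal relative error for the $L^2$ measure contains a term exponential in $m$, while the rate for the normalized Fisher information does not depend on $m$. At that time the sample size needed to estimate the latter to a fixed accuracy jumps from $O(1)$ to order $\sigma^{-1/s}$. Up to logarithms, no later horizon needs more. For $s=3$, the best rate at which all horizons can be estimated together is $n^{-2/5}$, up to logarithms, and it occurs at $\sigma=n^{-1/5}$. We also find the rate for maps with turning points, observed through independent transitions, when $m\le(\log n)^2$ and $\sigma\le(\log n)^{-2}$.

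*Some key words:* Conditional density; Expanding map; Fisher information; Lyapunov time; Minimax lower bound; Small noise.

## 1 Introduction

A chaotic system amplifies small disturbances, whether they enter through the initial state or through dynamic noise. Yao and Tong (1994b) and Fan, Yao and Tong (1996) quantified the net effect through the conditional density $g_m(y|x)$ of $X_m$ given $X_0=x$. With a dot denoting differentiation in $x$, the two measures of the latter paper are
$$
I_{1,m}(x)=\int \dot g_m(y|x)^2\,dy,\qquad I_{2,m}(x)=\int \frac{\dot g_m(y|x)^2}{g_m(y|x)}\,dy .
$$
Fan, Yao and Tong estimated both by locally quadratic regression, and obtained the rate $n^{-2/7}$ for the first from three derivatives in $x$. Their limit theorems fix the horizon and the noise. Exponential divergence, however, has room to develop only when the noise is small and the horizon is long. Our purpose is to find how far their results can be carried into that regime.

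The first question concerns the horizon. Errors in an estimated model are amplified like any other disturbance, so one might expect the cost of estimation to grow exponentially in $m$. For expanding maps this is true of $I_{1,m}$ at short horizons. It is false of $g_m$ and of $I_{2,m}$. The minimax rate for $I_{2,m}$ is unchanged almost up to the Lyapunov time, when the noise first spreads over the state space. Within $O(\log\log n)$ steps it can then worsen by a power of $n$.

The second question concerns the noise. Less noise makes the map easier to estimate, but it also lets $I_{2,m}$ depend on finer details of the map. The balance between these effects sets a limit on accuracy that no reduction of the noise overcomes.

Minimax rates for conditional and transition densities over fixed smoothness classes were given by Efromovich (2007) and Lacour (2007). Aït-Sahalia, Fan and Jiang (2010) studied two-step density estimators obtained by composing one-step estimators. McCaffrey *et al.* (1992) and Lu and Smith (1997) estimated Lyapunov exponents by nonparametric regression, and Berry and Das (2023) analysed the growth of error in direct and iterated forecasts. Yao and Tong (1994a) described noise amplification at a fixed horizon. The time scale $\log(1/\sigma)$ for loss of memory is well known; see Fannjiang, Nonnenmacher and Wołowski (2004). That noise can make long-run questions easier was shown for the computation of invariant measures by Braverman, Grigo and Rojas (2012), and for the learning of recurrent networks by Fathollah Pour and Ashtiani (2023). We know of no earlier minimax bounds for the sensitivity measures that track the horizon and the noise level.

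Section 2 sets out the model and the estimators, and treats the conditional density. Section 3 treats the sensitivity measures, first for expanding maps and then for maps with turning points. The proofs are in the Appendix.

## 2 Estimation of the conditional density

### 2.1 The model

We observe $X_0,\ldots,X_n$ from the stationary chain
$$
X_t=F(X_{t-1})+\sigma\xi_t \pmod 1, \tag{2.1}
$$
where the $\xi_t$ are independent standard normal variables and $\sigma$ is known. The skeleton $F$ is an unknown function on the real line such that $F(z+1)-F(z)$ is a constant integer. We write $F^k$ for its $k$th iterate and $F^{(j)}$ for its $j$th derivative. Fix an integer $s\ge2$ and consider the following conditions.

(C1) $F$ has $s$ continuous derivatives, $|F'|\le\Lambda$, and $|F^{(j)}|\le M$ for $2\le j\le s$.

(C2) $F'\ge\lambda>1$.

Let $\mathcal F$ be the class of maps satisfying both. Throughout, $\lambda<D<\Lambda$ for some integer $D\ge3$, and $M$ exceeds a constant depending on $(s,\lambda,\Lambda)$. Unless stated otherwise, constants depend only on $(s,\lambda,\Lambda,M)$, and results hold for all $n\ge n_0$ and $0<\sigma\le\sigma_0$.

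The additive Gaussian structure is more than Fan, Yao and Tong assume. Our upper bounds use it. Our lower bounds remain valid in any larger model.

### 2.2 Estimators

Put
$$
h=\max\{n^{-1},\,(\sigma^2/n)^{1/(2s+1)}\}.
$$
The second term is the usual regression bandwidth (Stone, 1982), and the first is the typical spacing of the observations. Divide the circle into equal arcs $J$ of length $\bar h=1/\lfloor (h\log^3n)^{-1}\rfloor$. Let $N_J$ be the number of $X_0,\ldots,X_{n-1}$ in $J$, and define
$$
\Delta(f)=\max_{J:\,N_J>0}\ \frac1{N_J}\Big|\sum_{t:\,X_{t-1}\in J}\big\{e^{2\pi iX_t}-e^{-2\pi^2\sigma^2}e^{2\pi if(X_{t-1})}\big\}\Big|. \tag{2.2}
$$
Let $\hat F$ minimize $\Delta$, to within $\bar h^s$, over a countable dense subset of $\mathcal F$. We estimate $g_m$, $I_{1,m}$ and $I_{2,m}$ by their values in the system with skeleton $\hat F$. These estimators attain the upper bounds below, with no tuning for $m$ or $x$.

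### 2.3 Sampling properties

We use the losses
$$
L_0=\int|\hat g(y)-g_m(y|x)|\,dy,\qquad L_1=\Big|\log\frac{\hat I}{I_{1,m}(x)}\Big|,\qquad L_2=\sigma^2|\hat I-I_{2,m}(x)|.
$$
The minimax risks are
$$
R_j=\inf\ \sup_{F\in\mathcal F}E\min(1,L_j)\qquad(j=0,1,2),
$$
where the infimum is over all estimators. They do not depend on $x$, because the model is invariant under rotation. We write $R\approx r$ to mean
$$
c\min(1,r)\le R\le Cr(\log n)^C
$$
for positive constants $c$ and $C$.

**Theorem 1.** *There is a constant $K$ such that $R_0\approx h^s/\sigma$ whenever $\sigma\lambda^m\le1/K$. The upper bound holds for every $m\ge1$.*

**Remark.** For $\sigma\ge n^{-s}$ the rate is $(n^s\sigma)^{-1/(2s+1)}$. Up to logarithms, a distant predictive density is therefore no harder to estimate than the one-step density.

## 3 Estimation of initial-value sensitivity

### 3.1 Sensitivity and the Lyapunov time

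By time $m$, the first shock has been stretched to a width of about
$$
w_m=\sigma\,(F^{m-1})'\{F(x)\}.
$$
We call the first $m$ with $w_m\ge1$ the Lyapunov time of $(F,x)$.

**Proposition 1.** *There are positive constants $c_0$, $C$ and $\theta$ such that, for all $F\in\mathcal F$, $x$ and $m$,*
$$
c_0\le\sigma^2I_{2,m}(x)\le\Lambda^2\quad\text{if } w_m\le c_0,
$$
*and, with $p$ the stationary density,*
$$
\sigma^2I_{2,m}(x)+\int|g_m(y|x)-p(y)|\,dy\le Cw_m^{-\theta}.
$$

Thus $L_2$ is equivalent to relative error until shortly before the Lyapunov time.

### 3.2 Minimax rates

Over $\mathcal F$, Lyapunov times range from about $\log(1/\sigma)/\log\Lambda$ to about $\log(1/\sigma)/\log\lambda$. For a sufficiently large constant $K$, call the horizon $m$

- *short* if $\sigma\Lambda^m\le1/\log n$;
- *critical* if $\sigma\Lambda^m\ge K$ and $\sigma\lambda^m\le1/K$.

**Theorem 2.** *At short horizons,*
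$$
R_1\approx h^{s-1}+\Lambda^mh^s,\qquad R_2\approx h^{s-1}. \tag{3.1}
$$
*At critical horizons,*
$$
R_2\approx h^{s-1}+h^s/\sigma. \tag{3.2}
$$
*The upper bound in (3.2) remains true when $L_2$ is replaced by its supremum over all $m\ge1$.*

**Remark.** Fix a small target value for $R_2$. By (3.1), a sample size independent of $\sigma$ achieves it at every horizon up to a bounded number of steps before $\log(1/\sigma)/\log\Lambda$. By (3.2), a bounded number of steps later every estimator needs $n\ge c\sigma^{-1/s}$. A sample of size $\sigma^{-1/s}$ times a power of $\log(1/\sigma)$ suffices at all horizons.

We do not determine the logarithmic factors. Nor do we determine $R_1$ beyond short horizons, or $R_2$ at horizons that are neither short nor critical.

Let $R_*$ be the minimax risk for the loss $\min(1,\sup_mL_2)$.

**Corollary 1.** *We have $R_*\approx h^{s-1}+h^s/\sigma$. Hence $R_*\ge c\,n^{-(s-1)/(2s-1)}$ for every $\sigma\le\sigma_0$. This rate is attained, up to a power of $\log n$, at $\sigma=n^{-1/(2s-1)}$.*

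The jump has a simple cause. Moving $F(x)$ by a multiple of $\sigma$ changes where the orbit spends the last few steps before the Lyapunov time. It can thereby decide whether the information about $X_0$ is still present at time $m$. The move can be confined to an arc of length of order $\sigma^{1/s}$, which a sample of size $o(\sigma^{-1/s})$ is unlikely to visit. This obstruction is present near a typical expanding map, and at every initial value.

**Theorem 3.** *Let $F_0$ satisfy (C1) and (C2) with strict inequalities, and have two periodic orbits with different Lyapunov exponents. Fix any $x$ and any $C^s$-neighbourhood of $F_0$ in $\mathcal F$. For all small $\sigma$ there is a horizon $m$, within $C$ steps of the Lyapunov time of $(F_0,x)$, at which the minimax risk for $\min(1,L_2)$ over this neighbourhood is at least $c$ whenever $n\le c\sigma^{-1/s}$. Here the constants may depend on $F_0$ and the neighbourhood.*

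### 3.3 An example

**Example 1.** Take $s=3$ and $\sigma=n^{-b}$. For $0<b\le3$, the two terms in (3.2) are $n^{-(2+4b)/7}$ and $n^{-(3-b)/7}$. Up to logarithms, $R_2$ is as follows.

| Noise level | Short horizons | Critical horizons, or all horizons together |
|---|---|---|
| $n^{-1/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $n^{-1}$ | $n^{-6/7}$ | $n^{-2/7}$ |
| $n^{-2}$ | $n^{-10/7}$ | $n^{-1/7}$ |
| $n^{-3}$ or less | $n^{-2}$ | bounded away from zero |

For fixed $\sigma$, Corollary 1 gives $n^{-2/7}$, the rate obtained by Fan, Yao and Tong for $I_{1,m}$. As the noise falls, the rate at short horizons improves until it reaches $n^{-2}$. The rate for all horizons together improves only as far as $n^{-2/5}$, and then deteriorates.

### 3.4 Skeletons with turning points

The quadratic and cosine skeletons simulated by Fan, Yao and Tong have turning points, so we now drop (C2). A single trajectory may then stay in a small part of the circle. We therefore suppose that the data are $n$ independent transitions of (2.1), each from a uniformly distributed state. Let $R_2'$ be the minimax risk for $\min(1,L_2)$ over all maps satisfying (C1). The estimator is defined by (2.2), applied to these transitions and minimized over the larger class.

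**Theorem 4.** *Suppose that $m\le(\log n)^2$ and $\sigma\le(\log n)^{-2}$. Then $R_2'$ lies within a factor $(\log n)^C$ of*
$$
\min\big\{1,\ \ \Lambda^mh^{s-1}+\Lambda^{2m}h^s,\ \ h^{s-1}+h^s/\sigma\big\}. \tag{3.3}
$$

**Remark.** Turning points restore exponential growth, and the term $\Lambda^{2m}$ has twice the largest Lyapunov exponent allowed. One factor $\Lambda^m$ amplifies the error in the position of the orbit relative to the turning point. The other arises because a slope of only $\Lambda^{-m}$ there is enough to preserve the information. The ceiling imposed by the noise is the same as in (3.2).

## Appendix — Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. A quantity is *negligible* if it is uniformly $o(n^{-j})$ for every $j$.

We run the system on the real line. Given $u$, put
$$
Z_1=u+\sigma\xi_1,\quad Z_{k+1}=F(Z_k)+\sigma\xi_{k+1},\quad z_k=F^{k-1}(u),\quad w_k=\sigma(F^{k-1})'(u).
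$$
Let $q$ be the density of $Y=Z_m \bmod 1$, and let $a(y)=\sigma\,\partial q(y)/\partial u=E(\xi_1|Y=y)q(y)$. Define
$$
Q(F,u)=\int a^2,\qquad \Psi(F,u)=\int a^2/q=E\{E(\xi_1|Y)^2\}\le1 .
$$
When $u=F(x)$ we have $q=g_m(\cdot|x)$ and
$$
\sigma^2I_{1,m}(x)=F'(x)^2Q,\qquad \sigma^2I_{2,m}(x)=F'(x)^2\Psi. \tag{A.1}
$$
A tilde marks the same quantities for a second pair $(\tilde F,\tilde u)$. The proofs rest on six facts, (a)–(f). Facts (b) and (c) use the standard distortion and cone methods for expanding maps; see Liverani (1995) for cones, and Baladi and Young (1993) for mixing under small noise.

**(a) Change of measure.** Consider two laws of $(\xi,Y)$, under each of which $\xi$ is standard normal. Let $r_0,r_1$ be their root densities with respect to a common measure, and put $H=\|r_1-r_0\|_2$. Then the two values of $E\{E(\xi|Y)^2\}$ differ by at most $6\sqrt3\,H$.

To see this, put $r_t=(1-t)r_0+tr_1$, and let $\psi_t(Y)$ be the regression of $\xi$ on $Y$ under the measure with density $r_t^2$. For $0<t<1$,
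$$
\frac d{dt}\int\psi_t^2r_t^2=\int(4\xi\psi_t-2\psi_t^2)\,r_t(r_1-r_0).
$$
Jensen's inequality gives $\int\psi_t^4r_t^2\le\int\xi^4r_t^2\le3$. The claim follows from the Cauchy–Schwarz inequality.

Now $H^2$ is bounded by the Kullback–Leibler divergence, which adds over the steps of a chain. Hence, if $\tilde u=u$,
$$
|\Psi-\tilde\Psi|+\|q-\tilde q\|_1\le \frac C\sigma\Big[\sum_{k<m}E\{(\tilde F-F)(Z_k)\}^2\Big]^{1/2}. \tag{A.2}
$$
If instead $|u-\tilde u|\le\epsilon_0$ and $\|F-\tilde F\|_\infty\le\epsilon_0$, the same argument applied to $(\xi_1,Z_2,\ldots,Z_m)$ gives
$$
|\Psi-\tilde\Psi|+\|q-\tilde q\|_1\le Cm^{1/2}\epsilon_0/\sigma. \tag{A.3}
$$
For $m=1$ this is immediate, since $\Psi$ does not then depend on $(F,u)$. Condition (C2) has not been used.

**(b) Distortion.** Assume (C2) and put $\kappa=M/\{\lambda(\lambda-1)\}$. If $G$ is the inverse of a composition of $k$ maps of the form $F+\text{constant}$, the chain rule gives
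$$
0<G'\le\lambda^{-k},\qquad |G''/G'|\le\kappa. \tag{A.4}
$$
Let $G_k$ be the inverse of $F^{k-1}$, and put $V_k=\{G_k(Z_k)-u\}/\sigma$. Then $V_1=\xi_1$ and
$$
V_k=V_{k-1}+\xi_k\int_0^1G_k'(Z_k-t\sigma\xi_k)\,dt. \tag{A.5}
$$
So $|V_k|\le S=\sum_{j\ge1}\lambda^{1-j}|\xi_j|$, and $S$ has a sub-Gaussian tail. Since $G_k'(z_k)=\sigma/w_k$, (A.4) implies
$$
\min(1,|Z_k-z_k|)\le e^\kappa w_kS. \tag{A.6}
$$

Let $W_k=\partial Z_k/\partial\xi_1=\sigma\prod_{j<k}F'(Z_j)$. By (A.6), $|\log(W_k/w_k)|\le Cw_kS$. As $W_k$ increases with $k$, we may stop at the first index with $w_k\ge1$, and obtain $1/W_k\le Ce^{CS}(1+1/w_k)$ for all $k$. Also $|\partial(1/W_k)/\partial\xi_1|\le\kappa$, by (A.4). For any periodic Lipschitz function $\Phi$, integration by parts in $\xi_1$ therefore gives
$$
|E\,\Phi'(Z_k)|+|E\,\xi_1\Phi'(Z_k)|\le C(1+1/w_k)\|\Phi\|_\infty. \tag{A.7}
$$
Taking $\Phi'=1_J-|J|$ for arcs $J$, we get
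$$
\|q\|_\infty+\|a\|_\infty\le C(1+1/w_m). \tag{A.8}
$$

**(c) Mixing.** Let $\mathcal L$ be the linear operator taking the density of $X_0$ to that of $X_1$. Let $\mathcal C_b$ consist of the densities on the circle whose logarithms are $b$-Lipschitz, and put $\mathcal C=\mathcal C_{\kappa+1}$. Members of $\mathcal C$ are bounded above and below by positive constants. Summing over inverse branches and then convolving shows that
$$
\mathcal L\,\mathcal C_b\subset\mathcal C_{\kappa+(b-\kappa)/\lambda}. \tag{A.9}
$$
Hence there is a constant $\vartheta<1$ such that each $f\in\mathcal C$ has $\mathcal Lf=1-\vartheta+\vartheta f_1$ with $f_1\in\mathcal C$. Iterating, $\|\mathcal L^j(f-f^*)\|_\infty\le C\vartheta^j$ for $f,f^*\in\mathcal C$. In particular, $p=\lim\mathcal L^j1$ belongs to $\mathcal C$.

A $b$-Lipschitz function of integral zero is $Cb$ times a difference of two members of $\mathcal C$. Approximating $1_J-|J|$ in $L^1$ by such a function, with $b=\vartheta^{-j/2}$, gives
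$$
\|\mathcal L^j(1_J-|J|)\|_1\le C\vartheta^{j/2}. \tag{A.10}
$$

**Proof of Proposition 1.** For $k\ge2$, the integral in (A.5) is within $C\lambda^{-k}\sigma|\xi_k|$ of $G_k'\{F(Z_{k-1})\}$, which depends only on $\xi_1,\ldots,\xi_{k-1}$. Thus
$$
E(\xi_1V_m)=1+O(\sigma). \tag{A.11}
$$
Define $V^*$ in the same way as $V_m$, but from the representative of $Y$ nearest to $z_m$. By (A.4) and (A.6), $|V^*|\le CS$, and $V^*=V_m$ unless $S\ge c/w_m$. For small $w_m$ we therefore have $E(\xi_1V^*)\ge1/2$, and
$$
\Psi\ge\{E(\xi_1V^*)\}^2/E(V^{*2})\ge c.
$$
With (A.1), this proves the first assertion. We choose $c_0$ so that $\Psi\ge c_0$ whenever $w_m\le c_0$.

For the second assertion we may assume $w_m\ge1$. Let $k$ be the first index with $w_k\ge1$, and put $j=m-k$. For $|\psi|\le1$, let $\psi_j(z)=E\{\psi(X_j)|X_0=z\}$. By (A.10), $\psi_j-\int\psi_j$ has a periodic antiderivative bounded by $C\vartheta^{j/2}$. Also $\int\psi_j=\int\psi p+O(\vartheta^j)$. So (A.7) gives $\|a\|_1+\|q-p\|_1\le C\vartheta^{j/2}$. By Hölder's inequality,
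$$
\Psi\le3^{1/3}\|a\|_1^{2/3}. \tag{A.12}
$$
The result follows because $w_m\le\Lambda^{j+1}$. ∎

**(d) Estimation of the skeleton.** With probability $1-O(n^{-s})$, after an integer is added to $\hat F$,
$$
\|\hat F-F\|_\infty\le C\bar h^s,\qquad \|\hat F'-F'\|_\infty\le C\bar h^{s-1}. \tag{A.13}
$$

We first bound $N_J$ from below. Let $b$ be the tent function of height one on $J$. If $f\in\mathcal C$, the density proportional to $f(1-b/2)$ lies in $\mathcal C_{\kappa+1+2n}$. By (A.9) it returns to $\mathcal C$ after $\ell=\lceil C\log n\rceil$ steps. Induction gives
$$
E\prod_{i=0}^{N-1}\{1-b(X_{t+i\ell})/2\}\le(1-c\bar h)^N .
$$
The product is at least $2^{-v}$, where $v$ is the number of these $N$ states in $J$. Take $N=\lfloor n/\ell\rfloor$, so that $N\bar h\ge c\log^2n$, and apply Markov's inequality for $t=0,\ldots,\ell-1$. Outside an event of negligible probability, $N_J\ge cn\bar h$ for all $J$.

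At $f=F$, the real and imaginary parts of the summands in (2.2) are martingale differences. They are $2\pi\sigma$-Lipschitz functions of $\xi_t$, and so are conditionally sub-Gaussian. Apply the exponential martingale inequality, with a union bound over $J$ and the possible values of $N_J$. With probability $1-O(n^{-s})$,
$$
\Delta(F)\le C\sigma\{\log n/(n\bar h)\}^{1/2}\le Ch^s .
$$
Then $\Delta(\hat F)\le C\bar h^s$. By continuity, the real part of $e^{2\pi i\hat F}-e^{2\pi iF}$ is $O(\bar h^s)$ at some point of each arc. Its $s$th derivative is bounded. Lagrange interpolation at $s$ such points, taken from alternate arcs, shows that it is $O(\bar h^s)$ everywhere, with derivative $O(\bar h^{s-1})$. The same holds for the imaginary part, and (A.13) follows.

As $n^{-s}\le h^s$, the exceptional event affects none of our upper bounds.

**(e) Indistinguishable alternatives.** Suppose that $F,\tilde F\in\mathcal F$ differ by at most $h^s$, and only on an arc of length $2h_0$, where $h_0=c_1h$. If $c_1$ is small, the two laws of the sample are within $1/2$ in total variation.

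Indeed, start both chains from the uniform law at time $-n$. By (c), this alters each law of the sample by $O(\vartheta^n)$, and the expected number of visits to the arc is at most $Cc_1nh$. This number bounds the total variation distance between the two chains. Their Kullback–Leibler divergence is at most $Cc_1nh^{2s+1}/\sigma^2$. One of $nh$ and $nh^{2s+1}/\sigma^2$ equals one, so the claim follows, by Pinsker's inequality in the second case.

By Le Cam's two-point argument (Tsybakov, 2009, Ch. 2), each minimax risk is then at least a quarter of the truncated loss between the two targets.

Let $\beta$ be a smooth function with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and to zero outside $[-1,1]$. A *shift* or a *tilt* at $x$ adds to $F$ the periodic extension of
$$
\delta\,\beta\Big(\frac{z-x}{h_0}\Big)\qquad\text{or}\qquad \delta\,\frac{z-x}{h_0}\,\beta\Big(\frac{z-x}{h_0}\Big)
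$$
respectively, where $0<\delta\le c_2h^s$. If $c_2$ is small, so are the first $s$ derivatives of these functions.

We perturb the map $F_*(z)=Dz+\varphi(z)$. Here $\varphi$ is smooth and periodic. It vanishes at $P_\Lambda=0$ and $P_\lambda=1/(D-1)$, and outside small neighbourhoods of these points. We choose it so that
$$
\lambda\le F_*'\le\Lambda,\qquad F_*'(P_\Lambda)=\Lambda,\qquad F_*'(P_\lambda)=\lambda,\qquad F_*''<0\ \text{ on }(0,\rho]
$$
for some small $\rho>0$. Both points are fixed modulo one.

Let $U=[0,0.6]$. Each of the intervals
$$
U_\Lambda=[0,\,0.6/D],\qquad U_\lambda=[1/D,\,1.6/D],\qquad U_*=[1-1/D,\ 1-0.4/D]
$$
is mapped onto $U$ modulo one. The first two lie in $U$ and contain $P_\Lambda$ and $P_\lambda$ respectively. The third is at positive distance from $U$, and $F_*'=D$ near it. Since the risks do not depend on $x$, we may choose any $u\in U$ and let $x$ be its preimage in $U_*$. Shifts and tilts of $F_*$ at this $x$ belong to $\mathcal F$.

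Let $J_0$ be the perturbed arc, and consider the chain with skeleton $F_*$. If $z_k\in U$ and $w_k\le1$, then (A.6) and (A.8) give $\mathrm{pr}(Z_k\in J_0 \bmod 1)\le C\min(w_k,h/w_k)$. As $w_k$ grows geometrically,
$$
\sum_{k:\ z_k\in U,\ w_k\le1}\mathrm{pr}(Z_k\in J_0\bmod 1)\le Ch^{1/2}. \tag{A.14}
$$

**Proof of Theorem 1.** For the upper bound we may assume $\sigma\ge h^s\ge n^{-s}$. Choose $m_1=\lceil C\log n\rceil$ so that $w_{m_1}^{-\theta}\le n^{-s}$ throughout $\mathcal F$. For $m\le m_1$, use (A.3). For $m>m_1$, Proposition 1 shows that $\Psi$ and $q$ are within $O(n^{-s})$ of their values at $m_1$, both for $F$ and for $\hat F$. Thus, when (A.13) holds,
$$
\sup_m\big(|\hat\Psi-\Psi|+\|\hat q-q\|_1\big)\le C(\log n)^{1/2}\,\bar h^s/\sigma. \tag{A.15}
$$

For the lower bound, take $\delta=c\min(h^s,\sigma)$ and $u=P_\lambda-\delta$, and let $\tilde F$ be the shift of $F_*$ by $\delta$. At $(F_*,P_\lambda)$ we have $w_m\le1/K$, so $\|a\|_1\ge c$ by Proposition 1 and (A.12). For every $u$, $\|\sigma^2\partial^2q/\partial u^2\|_1\le E|\xi_1^2-1|\le2$. By Taylor's formula, changing $u$ to $P_\lambda$ moves $q$ by at least $c\delta/\sigma$ in $L^1$, provided the constant in $\delta$ is small.

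By (A.2) and (A.14), then changing $F_*$ to $\tilde F$ moves $q$ by at most $Ch^{1/4}\delta/\sigma$. Since $h\le n^{-1/(2s+1)}$, the two conditional densities are at least $c\delta/\sigma$ apart. Now apply (e). ∎

**(f) Stability at short horizons.** Let $m$ be short and $F,\tilde F\in\mathcal F$. Suppose that
$$
|u-\tilde u|\le\epsilon_0,\qquad\|F-\tilde F\|_\infty\le\epsilon_0,\qquad\|F'-\tilde F'\|_\infty\le\epsilon_1,
$$
where $\epsilon_0\ge n^{-s}$ and $\eta=(\epsilon_0+\epsilon_1)\log^5n\le1$. Put $\omega(v)=\sigma(F^{m-1})'(u+\sigma v)$ and $\Gamma=\log(\tilde\omega/\omega)$. Then $Q\ge c/w_m$ and
$$
|\Psi-\tilde\Psi|\le\eta,\qquad \inf\Gamma-\eta\le\log(Q/\tilde Q)\le\sup\Gamma+\eta, \tag{A.16}
$$
where the extremes are over $|v|\le(\log n)^{3/4}$.

The two conditional densities may be almost mutually singular, so we compare $V_m$ and $\tilde V_m$ instead. Put $B=(\log n)^{2/3}$ and condition on
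$$
\mathcal E=\{|\xi_k|\le kB\ \text{ for }2\le k\le m\}.
$$
This leaves $\xi_1$ standard normal, and the complement of $\mathcal E$ has negligible probability. Note that $\sigma Bm^2\le CB\sigma\Lambda^m\to0$.

*Coupling.* Drive both systems by the same noise. Let $d$ be the supremum of $|V_k-\tilde V_k|$ over $k\le m$ and all noise values in $\mathcal E$. It is finite by (A.5). Comparing backward orbits gives
$$
\|G_k-\tilde G_k\|_\infty\le C\epsilon_0,\qquad \|G_k'-\tilde G_k'\|_\infty\le Ck\lambda^{-k}(\epsilon_0+\epsilon_1).
$$
The points $y=Z_k-t\sigma\xi_k$ and $\tilde y=\tilde Z_k-t\sigma\xi_k$ are the $k$th states for another noise value in $\mathcal E$. So (A.4) gives
$$
|G_k'(y)-G_k'(\tilde y)|\le\kappa|G_k(y)-G_k(\tilde y)|\le C(\epsilon_0+\sigma d).
$$
The left side is also at most $\lambda^{1-k}$. By (A.5),
$$
d\le CB\sum_{k\le m}k\big\{k\lambda^{-k}(\epsilon_0+\epsilon_1)+\min(\lambda^{-k},\epsilon_0)+\sigma d\big\}.
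$$
Absorbing the last term, we get $d\le CB(\epsilon_0+\epsilon_1)\log^2n$. Hence $B^3d=o(\eta)$.

*Regularity.* Fix $\xi_2,\ldots,\xi_m$, and let $Z_k^*=F^{k-1}(u+\sigma V_m)$ be the noiseless orbit ending at $Z_m$. Backward contraction gives $|Z_k^*-Z_k|\le C\sigma Bm$. Therefore
$$
\frac{\partial V_m}{\partial\xi_1}=\prod_{k<m}\frac{F'(Z_k)}{F'(Z_k^*)}\in[1/2,2],
$$
and the derivative of its logarithm with respect to $\xi_1$ is $O(\sigma\Lambda^m)$. The inverse function $\xi_1=\zeta(v)$ thus satisfies $|\zeta(v)-v|\le CB$, $1/2\le\zeta'\le2$ and $|\zeta''|\le C$.

Let $\phi$ be the standard normal density. The density of $V_m$ is $f=E\{\phi(\zeta)\zeta'\}$. The regression of $\xi_1$ on $V_m$ is $\psi=\alpha/f$, where $\alpha=E\{\zeta\phi(\zeta)\zeta'\}$. Differentiating these formulae gives
$$
|\psi(v)|\le C(B+|v|),\qquad|\psi'(v)|\le C(B+|v|)^2,\qquad|\alpha(v)|+|\alpha'(v)|\le C.
$$
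For $|v|\ge CB$, the last bound improves to $Ce^{-v^2/10}$.

*Comparison.* Put $\Psi^*=E\psi(V_m)^2$. Since a regression function minimizes mean squared error,
$$
\tilde\Psi^*\ge E\{2\xi_1\psi(\tilde V_m)-\psi(\tilde V_m)^2\}\ge\Psi^*-CB^3d.
$$
By symmetry, $|\Psi^*-\tilde\Psi^*|=o(\eta)$.

Next, the signed measure $E(\xi_1;\,Z_m\in dy\mid\mathcal E)$ has density $a^*(y)=\chi(v)$ at $y=F^{m-1}(u+\sigma v)$, where $\chi=\alpha/\omega$. Put $Q^*=\int a^{*2}\,dy=\int\alpha^2/\omega\,dv$. We have $\omega(0)=w_m$ and $|(\log\omega)'|\le C/\log n$, so $|\chi|+|\chi'|\le C/w_m$.

By (A.11) and $|V_m|\le S$, we have $\int_{|v|\le C}v\alpha(v)\,dv\ge1/4$ for a large constant $C$. Hence $Q^*\ge c/w_m$. It follows that
$$
\int\tilde\alpha^2/\omega\ \ge\ 2\int\chi\tilde\alpha-\int\chi^2\omega\ =\ 2E\{\xi_1\chi(\tilde V_m)\}-Q^*\ \ge\ Q^*(1-Cd).
$$
On the left, the range $|v|>(\log n)^{3/4}$ contributes a negligible multiple of $1/w_m$. The remaining range contributes at most $e^{\sup\Gamma}\tilde Q^*$. So $\log(Q^*/\tilde Q^*)\le\sup\Gamma+o(\eta)$, and symmetry gives the lower bound.

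*Return to the circle.* Identify $Y$ with its representative nearest to $z_m$. By (A.6), $Y=Z_m$ unless $S\ge c\log n$. The law of $(\xi_1,Y)$ is thus within negligible total variation of the law of $(\xi_1,Z_m)$ given $\mathcal E$. By (a), $\Psi-\Psi^*$ is negligible. By the Cauchy–Schwarz inequality, so is $\|a-a^*\|_1$. Both $a$ and $a^*$ are bounded by $C/w_m$, the former by (A.8), so $Q/Q^*-1$ is negligible too. This proves (f).

**Proof of Theorem 2.** *Upper bounds.* The bound (3.2), uniformly in $m$, follows from (A.1), (A.13) and (A.15).

At short horizons, apply (f) with $\tilde F=\hat F$, $\epsilon_0=C\bar h^s$ and $\epsilon_1=C\bar h^{s-1}$. This gives the bound on $R_2$. Comparing forward orbits gives $|\Gamma|\le C(m\epsilon_1+\Lambda^m\epsilon_0)$. The bound on $R_1$ follows, because either $m\le C\log n$ or $\Lambda^mh^s\ge1$.

*Lower bounds at short horizons.* Suppose that $z_k\in U$ for all $k<m$. By (A.6), a visit to $J_0$ before time $m$ requires $S\ge c\log n$. With $u$ held fixed, a shift or tilt of $F_*$ therefore changes $\Psi$ and $\log Q$ negligibly, by the argument in the last paragraph of (f).

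First take $u=P_\lambda$ and a tilt with $\delta=c_2h^s$. This leaves $F(x)$ unchanged and alters $F'(x)$ by $ch^{s-1}$. Since $\Psi\ge c_0$, (A.1) and (e) give $R_1,R_2\ge ch^{s-1}$.

The remaining term in $R_1$ matters only if $\Lambda^m\ge1/h$. Choose $u$ with $F_*^{m-2}(u)=\rho/2$, and take a shift with $\delta=c\min(h^s,\Lambda^{-m})$. Apply (f) to $(F_*,u)$ and $(F_*,u+\delta)$, with $\epsilon_0=h^s$ and $\epsilon_1=0$. Here
$$
\Gamma(v)=\sum_{k=0}^{m-2}\Big[\log F_*'\{F_*^k(u+\delta+\sigma v)\}-\log F_*'\{F_*^k(u+\sigma v)\}\Big].
$$
For $|v|\le(\log n)^{3/4}$, the two arguments of $F_*'$ in the last term lie in $[\rho/4,3\rho/4]$. By (A.4) they are at least $c\Lambda^m\delta$ apart. All earlier arguments lie in $(0,\rho)$, where $F_*$ is concave. Hence $\Gamma(v)\le-c\Lambda^m\delta$.

Since $\eta=h^s\log^5n=o(\Lambda^m\delta)$, the two values of $\log I_{1,m}(x)$ differ by at least $c\min(1,\Lambda^mh^s)$. By (e), this completes the proof of (3.1).

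*Lower bound at critical horizons.* Let $r$ be a large fixed integer and put $k=m-r-1$. If $K$ is large enough in terms of $r$, there are nonnegative integers with $k_1+k_2=k$ such that $\sigma\Lambda^{k_1}\lambda^{k_2}$ is within a factor $\Lambda/\lambda$ of $(\lambda\Lambda)^{-r/2}$.

Consider the interval of points $u$ whose orbits spend $k_1$ steps in $U_\Lambda$ and then $k_2$ steps in $U_\lambda$. It is mapped onto $U$ by $F_*^k$. By (A.4), the derivative of this map is within a factor $e^{2\kappa}$ of $\Lambda^{k_1}\lambda^{k_2}$. The interval therefore has length at most $C_r\sigma$, where $C_r$ may depend on $r$.

The interval contains points $u'$ and $u''$ that $F_*^k$ sends to $P_\Lambda$ and $P_\lambda$. Up to factors bounded independently of $r$, their widths $w_m$ are $(\Lambda/\lambda)^{r/2}$ and $(\Lambda/\lambda)^{-r/2}$. By Proposition 1, we can fix $r$ so that
$$
\Psi(F_*,u'')-\Psi(F_*,u')\ge c_0/2.
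$$
Divide the segment between $u'$ and $u''$ into $N=\lceil C_r\sigma/(c_2h^s)\rceil$ equal parts. Their length $\delta$ is at most $C_r\sigma/N\le c_2h^s$. One of them, $[u,u+\delta]$ say, satisfies
$$
|\Psi(F_*,u+\delta)-\Psi(F_*,u)|\ge c_0/(2N).
$$

Let $\tilde F$ be the shift by $\delta$ at the preimage $x\in U_*$ of $u$. For the pair $(F_*,u+\delta)$, the first $k+1$ states are covered by (A.14). Each later state has width bounded below, so by (A.8) it falls in $J_0$ with probability $O(h)$. There are fewer than $r$ such states before time $m$. By (A.2),
$$
|\Psi(\tilde F,u+\delta)-\Psi(F_*,u+\delta)|\le Ch^{1/4}\delta/\sigma=o(1/N).
$$
As $\tilde F'(x)=F_*'(x)$, fact (e) gives $R_2\ge c/N\ge c\min(1,h^s/\sigma)$. This suffices when $\sigma\le h$.

When $\sigma>h$, take $u=P_\lambda$ and a tilt with $\delta=c_2h^s$. Then $\Psi\ge c_0$. By (A.2) and (A.14), $\Psi$ changes by at most $Ch^{s+1/4}/\sigma=o(h^{s-1})$, while $F'(x)$ changes by $ch^{s-1}$. Thus $R_2\ge ch^{s-1}$. ∎

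**Proof of Corollary 1.** A critical horizon exists when $\sigma_0$ is small, so Theorem 2 gives both bounds on $R_*$. As functions of $\sigma$, the term $h^{s-1}$ is nondecreasing and $h^s/\sigma$ is decreasing. They are equal when $h=\sigma$, that is, at $\sigma=n^{-1/(2s-1)}$. ∎

**Proof of Theorem 3.** Let $\gamma_1<\gamma_2$ be the two exponents. Let $r$ be a large fixed integer and put $\epsilon=\exp\{-r(\gamma_1+\gamma_2)/2\}$. Let $k$ be the last index at which $w_k\le\epsilon$ for $(F_0,x)$, and put $m=k+r$. This is within a bounded number of steps of the Lyapunov time. With the perturbation extended periodically, define
$$
F_t(z)=F_0(z)+t\,\beta\{(z-x)/(C_1\sigma^{1/s})\},\qquad 0\le t\le e^\kappa\Lambda\sigma/\epsilon .
$$
For large $C_1$ and small $\sigma$, all these maps lie in the given neighbourhood.

Since $F_t\ge F_0$, we have $F_t^k(x)\ge F_0^{k-1}\{F_0(x)+t\}$. By (A.4), this is at least $F_0^k(x)+1$ at the largest value of $t$. So, for $i=1,2$, there is a $t_i$ such that $F_{t_i}^k(x)$ lies on the $i$th periodic orbit modulo one and exceeds $F_0^k(x)$ by at most one.

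The differences $F_{t_i}^j(x)-F_0^j(x)$ are nonnegative and grow by a factor of at least $\lambda$ at each step. They are therefore at most $\lambda^{j-k}$ for $j\le k$. Also $\|F_t-F_0\|_\infty+\|F_t'-F_0'\|_\infty=O(\sigma^{1/2})$, while $k=O\{\log(1/\sigma)\}$. For small $\sigma$, the width for $(F_{t_i},x)$ thus satisfies
$$
\log w_m=\log\epsilon+r\gamma_i+O(1),
$$
with the last term bounded independently of $r$. If $r$ is large, Proposition 1 shows that the two values of $\sigma^2I_{2,m}(x)$ differ by at least $c_0/2$.

The two maps differ only on an arc of length $2C_1\sigma^{1/s}$. The bound on visits in (e) shows that the laws of the sample are within $1/2$ in total variation for $n=\lfloor c\sigma^{-1/s}\rfloor$, and hence for all smaller $n$. The two-point argument completes the proof. ∎

**Proof of Theorem 4.** The bound (A.13) and the two-point bound in (e) hold for independent transitions without (C2), because the numbers of visits to arcs are now binomial.

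*Upper bound.* The last entry of (3.3) follows from (A.1), (A.3) and (A.13). For the middle entry, put $T_k=(Z_k-z_k)/\sigma$. Then $T_1=\xi_1$ and
$$
T_{k+1}=\{F(z_k+\sigma T_k)-F(z_k)\}/\sigma+\xi_{k+1},\qquad ET_k^2\le C\Lambda^{2k}.
$$
Define the corresponding chain for $\hat F$, centred on its own skeleton orbit. Under (A.13) the two orbits differ by at most $C\Lambda^k\bar h^s$ at step $k$. The two drifts at a point $T$ therefore differ by at most $C|T|(\bar h^{s-1}+\Lambda^k\bar h^s)$.

For both systems, $\Psi$ is the same functional of the law of $(T_1,\,T_m\bmod\sigma^{-1})$. Summing Kullback–Leibler divergences and using (a), we obtain
$$
|\hat\Psi-\Psi|\le C(\Lambda^m\bar h^{s-1}+\Lambda^{2m}\bar h^s).
$$

*Lower bound.* Take a small constant $\rho>0$ and put $y_0=5\Lambda\rho/4$. Since $\Lambda>3$, we have $y_0>3\rho$. There is a smooth periodic $F$ with $|F'|\le\Lambda$ such that
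$$
F(z)=\begin{cases}\Lambda z&\text{for }|z|\le\rho,\\ y_0-(z-2\rho)^2/2&\text{near }2\rho,\\ z&\text{near }y_0,\\ z-1/2&\text{for }-\rho\le z-1/2\le2y_0.\end{cases}
$$
We take $x=1/2+u$, so that $F(x)=u$ and $F'(x)=1$.

For $0\le k\le m-2$, put $A^2=\sum_{i=0}^k\Lambda^{2i}$, and suppose that $\sigma A^2\le1$. Let
$$
u=\Lambda^{-k}(2\rho+\tau/A),\qquad 0\le\tau\le\tau_0,
$$
where $\tau_0$ is a small constant. The orbit expands for $k$ steps, passes the turning point, and then stays near $y_0$. Both $\sigma A$ and $\sigma m^{1/2}$ are at most $1/\log n$. Outside an event of negligible probability, the noisy orbit therefore uses the same local formulae for $F$, and
$$
Z_m=\text{constant}-\sigma\,(\tau N_1+\sigma A^2N_1^2/2+j^{1/2}N_2),\qquad j=m-k-1.
$$
Here $N_1$ and $N_2$ are independent standard normal variables, formed linearly from $\xi_1,\ldots,\xi_{k+1}$ and from the later shocks respectively. The squared correlation of $N_1$ with $\xi_1$ is $\Lambda^{2k}/A^2\ge8/9$.

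By (a), $\Psi$ differs negligibly from $(\Lambda^{2k}/A^2)\,\Theta(\tau)$, where
$$
\Theta(\tau)=E\{E(N_1\mid \tau N_1+\sigma A^2N_1^2/2+j^{1/2}N_2)^2\}.
$$
Symmetry gives $\Theta(0)=0$. Linear regression gives $\Theta(\tau_0)\ge\tau_0^2/(\tau_0^2+1/2+j)\ge c/m$. Subdividing $[0,\tau_0]$, we find for each $d>0$ two values of $\tau$, at most $d$ apart, at which $\Theta$ differs by at least $c\min(1,d)/m$. We now use three perturbations.

(i) A shift at $x$ increases $\tau$ by $\Lambda^kA\delta$. Hence $R_2'\ge c\min(1,A^2h^s)/m$.

(ii) Suppose also that $\sigma A\log n\le h$. Then $Z_{k+1}$ lies within $h_0/2$ of $z_{k+1}$, except with negligible probability. A tilt at $z_{k+1}$ has the effect of decreasing $\tau$ by $A\delta/h_0$. Hence $R_2'\ge c\min(1,Ah^{s-1})/m$.

(iii) For any $m\ge1$, the choice $u=y_0$ gives $\Psi=1/m$ up to a negligible error. A tilt at $x$ then gives $R_2'\ge ch^{s-1}/m$.

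Case (iii) settles $m=1$. For $m\ge2$, the largest $A$ allowed in (i) has order $\min(\Lambda^m,\sigma^{-1/2})$. If $\Lambda^{2m}\ge1/\sigma$, then (i) and (iii) give the required bound.

Otherwise (i) supplies the term $\Lambda^{2m}h^s$. The largest $A$ allowed in (ii) supplies the term $\min\{\Lambda^mh^{s-1},\,h^s/(\sigma\log n)\}$. If no $A$ is allowed in (ii), this term is at most $h^{s-1}$ and is supplied by (iii). Together, the three bounds show that $R_2'$ is at least $c/(m\log n)$ times (3.3). ∎
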